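# Small Decoders Need a Nearly Linear Chain of Thought for Count3 over Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder used for next-token prediction rereads its prompt, while a decoder can only append to it. How many appended tokens is one rereading worth? Ewer et al. introduced the Count3 task to compare the two architectures, and showed that a decoder can solve it with a linear chain of thought. We prove unconditionally that this is nearly optimal for large vocabularies. For every fixed depth, number of heads, head dimension and $\varepsilon>0$, there is a constant $t$ such that Count3 on at most $n$ tokens from $\{1,\dots,n^t\}$ requires $n^{1-\varepsilon}$ chain-of-thought tokens. The bound holds for average-hard attention with $n^{o(1)}$-bit precision and arbitrary position-wise maps. It also holds for exact softmax attention with polynomially bounded activations and Lipschitz constants. A three-layer encoder of either kind needs no chain of thought. For tokens with polynomially many bits, we obtain polynomial depth lower bounds when the number and dimension of the heads are fixed. The proofs require tokens that are much larger than the prompt length.

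## 1 Introduction

A decoder-only Transformer fixes the keys and values of each token before it sees the next one. Encoder-only next token prediction (ENTP), studied by Ewer et al. (2024), recomputes them for every prediction. To exhibit the difference, those authors proposed the task

$$
\operatorname{Count3}(x_1,\dots,x_m)=\big|\{(i,j)\in[m]^2: x_i+x_j+x_m\equiv 0 \pmod m\}\big| \bmod m
$$

on sequences of positive integers. They gave a constant-size encoder for tokens smaller than $m$. From a time–space conjecture, they derived a linear depth lower bound for decoders of fixed dimension. Their Remark 6.4 adds that a decoder succeeds if it may first generate linearly many tokens.

This leaves open how much rereading saves. If a short chain of thought were enough, a decoder could solve Count3 with far fewer attention scores than one encoder pass. We show that it is not enough when the vocabulary is large.

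**Chain of Thought.** Fix the depth, the number of heads and the head dimension. Over a sufficiently large polynomial vocabulary, a decoder needs $n^{1-\varepsilon}$ generated tokens (Corollary 5.3). We prove this for average-hard attention, for softmax with weights rounded to a fixed multiple of $\log n$ bits, and for exact softmax with bounded Lipschitz maps. The precision may be any $n^{o(1)}$, so a whole token fits in one coordinate. A decoder with $n$ generated tokens suffices, as does an encoder with none (Lemma 5.5).

**Depth.** Fix the number and dimension of the heads, and let the precision be proportional to the bit length of a token. Without chain of thought, average-hard decoders need $n^{1/2-\varepsilon}$ layers on $\sqrt n$-bit tokens. Exact softmax decoders with bounded Lipschitz maps need $n^{\Omega(1)}$ layers on tokens of a suitable polynomial bit length (Corollary 5.4).

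**The Role of the Modulus.** The proof combines two observations. First, a position can evaluate its attention over a cache while telling the owner of the cache very little about its query. In fixed dimension, $O(\log n)$ bits per head suffice, however precise the query is. Second, the modulus of Count3 is the prompt length, which a decoder does not know while it reads. One sequence can therefore encode independent problems for several lengths, and the decoder processes it only once. Together these observations turn a short chain of thought into an impossibly cheap protocol for set disjointness.

## 2 Related Work

**Lower Bounds for Transformers.** Sanford et al. (2023) introduced Match3, on which Count3 is based. They proved a lower bound for one layer and conjectured one for several. Chen et al. (2024) proved an unconditional multi-layer bound and an encoder–decoder separation, using function composition. Their bound allows any head dimension within a width budget, and reaches depth $\widetilde O(\log\log n)$. Their hard task for $L$ layers becomes easy with $L$ generated tokens. Our separation concerns Count3 itself and survives a nearly linear chain of thought.

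**Length of Chains of Thought.** Lower bounds are known for one layer (Peng et al., 2024; Barceló et al., 2025) and for unique hard attention (Amiri Bavandpour et al., 2025). The closest result is that of Tomlinson et al. (2026), who prove a linear bound for Match3 in a model that postulates constant bandwidth between a prefix and a suffix. Here we derive the bottleneck from multi-layer attention. Merrill and Sabharwal (2025) simulate a constant-depth encoder by a decoder with linear padding. Padding is a special case of chain of thought, so linear padding is nearly necessary in our setting.

**Techniques.** Proving data structure lower bounds through asymmetric communication follows Miltersen et al. (1998) and Pătrașcu (2011). Pătrașcu and Thorup (2011) showed that very fast updates can force nearly linear query time. Clifford et al. (2015) share simulated updates among many queries in a reduction from disjointness. Lemma 4.1 is the point location method of Clarkson (1987) and Meiser (1993), written as a protocol. Alman and Song (2023) approximate attention by polynomials, and Gupta et al. (2025) combine this with geometric searching. Our contribution is the resulting protocol for attention, together with the reduction that uses several prompt lengths at once.

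## 3 Preliminaries

Logarithms are in base two, $[m]=\{1,\dots,m\}$, and $V\ge n\ge2$.

**Encoders and Decoders.** A model has $L$ layers, each with $H$ heads of dimension $d$. The initial state of position $i$ is a function of $i$ and its token. Each head maps the current state of position $i$ to vectors $q_i,k_i,v_i\in\mathbb R^d$. In a decoder, the head returns

$$
o_i=\frac{\sum_{j\le i}\varphi(\mu_i-\langle q_i,k_j\rangle)\,v_j}{\sum_{j\le i}\varphi(\mu_i-\langle q_i,k_j\rangle)},
\qquad \mu_i=\max_{j\le i}\langle q_i,k_j\rangle, \tag{1}
$$

where $\varphi\ge0$ and $\varphi(0)>0$. In an encoder, $j$ ranges over all positions. The new state is a function of the old state and the $H$ outputs. The final state of the last position determines the distribution of the next token.

We call all these functions *position-wise maps*. They may depend on $n$ and $V$, and states may have any dimension. A Transformer of fixed embedding dimension has fixed $H$ and $d$.

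**Chain of Thought.** A prompt is $(x_1,\dots,x_m,\#)$ with $m\le n$ and $x_i\in[V]$. The model appends *thoughts* from any finite alphabet and then an answer token. It *solves Count3 on $(n,V)$ with $T$ thoughts* if, on every prompt, it gives the right answer after at most $T$ thoughts with probability at least $2/3$.

**Arithmetic.** The *precision* is an integer $p\ge\log(2nd)$. We consider two kinds of model.

In a *discrete* model, all coordinates of queries, keys and values are integers of absolute value at most $2^p$. This is fixed-point arithmetic after rescaling. There are integer thresholds $0=\theta_1<\dots<\theta_K$, and we put $\theta_{K+1}=\infty$. On each interval $[\theta_l,\theta_{l+1})$, the function $\varphi$ is a polynomial of degree at most $\Delta$ with integer coefficients of absolute value at most $2^p$. No difference of scores exceeds $2d4^p$, so we discard larger thresholds. The position-wise maps are otherwise arbitrary. In particular, they may round $o_i$ or decode greedily. Two examples have $\Delta=0$:

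- *Average-hard attention* has $\varphi=1$ on $[0,1)$ and $\varphi=0$ elsewhere, so $K=2$.
- *Softmax with $r$-bit weights*, for $r\le p$, takes $\varphi(y)$ to be the integer nearest to $2^re^{-\lambda\lfloor y\rfloor}$ for a scale $\lambda>0$. Here $K\le2^r+1$.

In an *exact softmax* model, $\varphi(y)=e^{-y}$ and arithmetic is over the reals. Coordinates of queries, keys and values have absolute value at most $2^p$. Tokens are sampled from the softmax of a logit vector. The query, key, value, update and logit maps are $2^p$-Lipschitz in the maximum norm. A standard constant-depth Transformer with ReLU or GELU networks and polynomially bounded widths, weights and embeddings satisfies this with $p=O(\log n)$.

## 4 Communication Cost of Reading a Cache

Suppose Alice holds a prefix and Bob holds the later tokens. Bob could evaluate a head by sending his query to Alice, but the query may be longer than his token. We show that he can send much less if Alice sends more. Signs below take values in $\{-,0,+\}$.

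**Lemma 4.1.** *Let $\nu\ge2$. Alice holds at most $F$ affine functions on $\mathbb R^\nu$ with $b$-bit integer coefficients. Bob holds a point $z$ in a publicly known cube. There is a deterministic protocol after which Alice knows the sign of each function at $z$. Bob sends $O(\nu^3\log 2F)$ bits and Alice sends $O(\nu^4b\log 2F)$ bits.*

*Proof.* Let $\mathcal F$ be the set of functions whose sign Alice does not yet know. We describe a round that halves $\mathcal F$.

Alice sends a list of $w=8\nu^3$ members of $\mathcal F$. Both players append the $2\nu$ functions that define the cube. A *vertex* is a point that is the unique common zero of $\nu$ listed functions. A *cell* is the set of strictly positive convex combinations of $\nu+1$ vertices, which may repeat. A cell is thus named by $g=\nu(\nu+1)$ indices into the list. A function *crosses* a cell if its sign is not constant there.

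*Some cell contains $z$ and is crossed by no listed function.* For each listed $f$, impose $f\ge0$, $f=0$ or $f\le0$ according to the sign of $f(z)$. These constraints define a bounded polytope containing $z$, and its extreme points are vertices. By Carathéodory's theorem, $z$ is a strictly positive convex combination of $\nu+1$ of them, allowing repeats. If $f(z)>0$, then $f$ is nonnegative at these vertices and positive at one of them. It is therefore positive on their cell. The other two signs are handled in the same way.

Bob names such a cell, using $g\lceil\log(w+2\nu)\rceil=O(\nu^3)$ bits. Alice learns the sign of every function that does not cross it.

*Alice can choose the list so that at most half of $\mathcal F$ crosses the named cell.* Draw the $w$ entries independently and uniformly from $\mathcal F$. Fix a tuple of $g$ indices and condition on the entries it mentions. Suppose it names a cell crossed by more than half of $\mathcal F$. The probability that no other entry crosses that cell is at most $2^{-(w-g)}$. There are at most $(w+2\nu)^g$ tuples, and

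$$
g\,\big(1+\log(w+2\nu)\big)\le\tfrac32\nu^2(5+3\log\nu)<8\nu^3=w .
$$

By the union bound, some list has the required property, and Alice sends one.

After $\lfloor\log F\rfloor+1$ rounds, $\mathcal F$ is empty. Each list takes $O(\nu^4b)$ bits. ∎

For a discrete decoder, define

$$
A=LHd^3\log(nK),\qquad R=dp(\Delta+1)^{d+2}. \tag{2}
$$

The point of the next lemma is that $A$ does not depend on $p$.

**Lemma 4.2.** *Fix a discrete decoder. Alice holds a nonempty prefix of at most $n$ tokens, and Bob appends tokens one at a time. There is a deterministic protocol in which Bob computes the states of his positions exactly. For each position, Bob sends $O(A)$ bits and Alice sends $O(AR)$ bits. The implied constants are absolute.*

*Proof.* By causality, Alice can compute all keys and values of her prefix alone. Bob proceeds by position and, within a position, by layer. When he reaches a head, he knows its query $q$ and the keys and values at his own positions. Below, $j$ and $j'$ range over Alice's positions. We use Lemma 4.1 twice, in the cube $[-d4^p,d4^p]^{d+1}$.

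First apply it to the point $(q,0)$ and the at most $n^2$ functions $\langle q,k_j-k_{j'}\rangle$. Alice learns which of her keys have the largest score and sends one of them. Bob can now compute the maximum $\mu$ in (1).

Next apply it to the point $(q,\mu)$ and the at most $nK$ functions $\mu-\langle q,k_j\rangle-\theta_l$. For each $j$, Alice learns which polynomial piece $\varphi_j$ of $\varphi$ applies. She sends the coefficients of the polynomial map

$$
G(q',\mu')=\sum_j\varphi_j(\mu'-\langle q',k_j\rangle)\,(1,v_j).
$$

The value $G(q,\mu)$ is her contribution to the denominator and numerator of (1). Bob adds his own contribution and divides.

The two applications of Lemma 4.1 cost Bob $O(d^3\log(nK))$ bits and Alice $O(d^4p\log(nK))$ bits. The key takes $O(dp)$ bits. The map $G$ has at most $(d+1)(\Delta+1)^{d+1}$ integer coefficients, each of $O(p(\Delta+1))$ bits. Summing over the $LH$ heads gives the claim. ∎

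Exact softmax reduces to the discrete case.

**Lemma 4.3.** *For every exact softmax decoder of precision $p$, there is a discrete decoder with the same $L,H,d$, with $K=2$, degree $O(Lp)$ and precision $O(L^2p^2)$, with the following property. On every prompt, the distributions of the first $n+1$ generated tokens of the two decoders are within total variation distance $1/16$.*

The proof is in Appendix A.1. For an exact softmax decoder, we define $A$ and $R$ to be those of this discrete decoder. Thus, for an absolute constant $c_0\ge1$,

$$
A=LHd^3\log(2n),\qquad R\le (Lp)^{c_0d}. \tag{3}
$$

> **Finding 1:** In a discrete decoder, the number of bits a position must reveal in order to read the cache does not grow with the precision of its queries.

## 5 Lower Bounds for Count3

We reduce from *blocked lopsided set disjointness*. Alice holds $a\in\{0,1\}^{M\times s}$ and Bob holds $\beta\in[s]^M$. They must decide whether $a_{j,\beta_j}=1$ for some $j$.

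**Theorem 5.1** (Pătrașcu, 2011). *For every $\eta>0$ there are $\delta>0$ and $s_0$ such that the following holds for all $M\ge1$ and $s\ge s_0$. In every randomized protocol for this problem with error at most $10^{-4}$, either Bob sends at least $\delta M\log s$ bits or Alice sends at least $Ms^{1-\eta}$ bits, in the worst case.*

Pătrașcu states the bound with the players' names exchanged, and with an arbitrary $M$-element subset of $[Ms]$ in place of $\beta$. As he observes, the blocked form follows. Bob announces how many of his elements lie in each block, using $2M$ bits, and Alice copies each block that many times.

Our main result is the following dichotomy.

**Theorem 5.2.** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose a discrete or exact softmax decoder solves Count3 on $(n,V)$ with $T$ thoughts. Then, for every integer $s\ge R^{1+\varepsilon}/\gamma$, one or both of these inequalities hold:*

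$$
\text{(i)}\quad A\ \ge\ \gamma\,\frac{\log V\,\log s}{\log n},
\qquad\qquad
\text{(ii)}\quad A\,(T+1)\ \ge\ \gamma\,\frac{n}{s\log n}.
$$

*Correctness is needed only on prompts with $n/2<m\le n$.*

*Proof.* For small enough $\gamma$, inequality (ii) is trivial if $T>n$, if $s>n/12$, or if $n$ is below a given constant. We exclude these cases. Since $s\ge1/\gamma$, we may also assume that $s$ exceeds any given constant depending on $\varepsilon$. By Lemma 4.3, it suffices to treat a discrete decoder with success probability at least $3/5$.

**Choosing the lengths.** Put

$$
t=\min\left\{\left\lfloor\frac{\log V}{\log n}\right\rfloor,\left\lfloor\frac{n}{8\log n}\right\rfloor\right\},\qquad
J=\left\lfloor\frac n{12s}\right\rfloor,\qquad N=Js,\qquad u=2N .
$$

By the prime number theorem, $(n/2,n]$ contains at least $n/(4\log n)$ primes. These contain at least $n/(8t\log n)$ disjoint groups of $t$ consecutive primes. Hence some group $m_1<\dots<m_t$ satisfies

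$$
m_t-m_1\le4t\log n .
$$

Also $m_1\cdots m_t\le n^t\le V$. By the Chinese remainder theorem, any choice of residues modulo these primes is realized by a token in $[V]$.

**Encoding the instance.** Take a disjointness instance with $M=tJ$ blocks, indexed by $(\tau,j)\in[t]\times[J]$. Write Alice's bits as $a_{\tau,j,i}$ and Bob's indices as $\beta_{\tau,j}$. Let $\iota(j,i)=(j-1)s+i\in[N]$.

Alice forms $N$ tokens $y_{j,i}$ and Bob forms $J$ tokens $z_j$ such that, for every $\tau$,

$$
y_{j,i}\equiv\begin{cases}\iota(j,i)&\text{if }a_{\tau,j,i}=1\\ u&\text{otherwise}\end{cases}
\pmod{m_\tau},
\qquad
z_j\equiv-u-\iota(j,\beta_{\tau,j})\pmod{m_\tau}.
$$

Consider the sequence

$$
\underbrace{u,\dots,u,\ y_{1,1},\dots,y_{J,s}}_{\text{Alice: } m_1-J-1\text{ tokens}},\ \ \underbrace{z_1,\dots,z_J,\ u,\dots,u}_{\text{Bob: } J+m_t-m_1+1\text{ tokens}} .
$$

Since $N+J+2\le m_1$, it begins with at least one $u$. Let $X_\tau$ be its prefix of length $m_\tau$. Then $X_\tau$ contains all the tokens $y_{j,i}$ and $z_j$, and its first and last tokens equal $u$.

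Modulo $m_\tau$, every token is congruent to $u$, to some $\iota\in[N]$, or to $-u-\iota$ for some $\iota\in[N]$. Adding two such representatives to the last token $u$ gives:

| | $u$ | $\iota'$ | $-u-\iota'$ |
|---|---|---|---|
| $u$ | $3u$ | $2u+\iota'$ | $u-\iota'$ |
| $\iota$ | $2u+\iota$ | $u+\iota+\iota'$ | $\iota-\iota'$ |
| $-u-\iota$ | $u-\iota$ | $\iota'-\iota$ | $-u-\iota-\iota'$ |

Every entry has absolute value at most $6N<m_\tau$, so it vanishes modulo $m_\tau$ only if it equals zero. This happens only for the entries $\pm(\iota-\iota')$ with $\iota=\iota'$. As $2J<m_\tau$, we obtain

$$
\operatorname{Count3}(X_\tau)=2\,\big|\{j\in[J]:a_{\tau,j,\beta_{\tau,j}}=1\}\big| . \tag{4}
$$

The instance therefore has an intersection exactly when some $\operatorname{Count3}(X_\tau)$ is nonzero.

**The protocol.** Using Lemma 4.2, Bob computes the states of his part of the sequence *once*. By causality, these states are correct in every $X_\tau$.

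For each $\tau$, he continues from position $m_\tau$. He appends $\#$ and samples at most $T$ thoughts and an answer, again using Lemma 4.2. He repeats this independently $O(\log n)$ times and takes a majority vote on whether the answer is nonzero. Each vote then errs with probability at most $10^{-4}/t$, so the protocol solves disjointness with error at most $10^{-4}$.

For an absolute constant $c$, the number of positions Bob processes is at most

$$
P=J+c\,t\,(T+1)\log n .
$$

He sends $O(AP)$ bits and Alice sends $O(ARP)$ bits.

Apply Theorem 5.1 with $\eta=\varepsilon/(2+2\varepsilon)$. Since $R\le s^{1/(1+\varepsilon)}=s^{1-2\eta}$, we have $s^{1-\eta}/R\ge s^\eta\ge\log s$. Both alternatives of that theorem thus give

$$
AP=\Omega(tJ\log s), \tag{5}
$$

with a constant depending only on $\varepsilon$.

**Case 1: $P\le2J$.** By (5), $A=\Omega(t\log s)$. If $t=\lfloor\log V/\log n\rfloor$, this is (i). Otherwise $t=\lfloor n/(8\log n)\rfloor$, and it implies (ii).

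**Case 2: $P>2J$.** Now $P\le2ct(T+1)\log n$, so (5) gives $A(T+1)=\Omega(J/\log n)$. Since $J\ge n/(24s)$, this is (ii). ∎

### 5.1 Consequences for Chain of Thought and Depth

**Corollary 5.3.** *The following hold for all sufficiently large $n$.*

*(a) Fix $L,H,d$ and $\varepsilon,\kappa>0$. There is a constant $t$ such that every decoder of precision $n^{o(1)}$ that solves Count3 on $(n,n^t)$ needs*

$$T\ge n^{1-\varepsilon}.$$

*The decoder may use average-hard attention, exact softmax, or softmax with weights of at most $\kappa\log n$ bits.*

*(b) Fix $c\ge1$. Let $L,H,d\le\log^cn$, $p\le\operatorname{polylog}n$ and $\log V\ge\log^{6c+2}n$. A decoder that solves Count3 on $(n,V)$ needs*

$$T\ge n/\operatorname{polylog}n$$

*if it uses average-hard attention or softmax with weights of at most $\log^cn$ bits. The same holds for exact softmax when $d$ is fixed.*

*Proof.* In both parts, use Theorem 5.2 with its parameter $\varepsilon$ set to $1$.

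(a) By (2) and (3), $R=n^{o(1)}$ and $A=O(\log n)$, with a constant independent of $t$. Take $s=\lceil n^{\varepsilon/2}\rceil$. Inequality (i) would give $A\ge\frac12\gamma\varepsilon t\log n$, which is false for a large constant $t$. So (ii) holds, and $T+1=\Omega(n^{1-\varepsilon/2}/\log^2n)$.

(b) Here $A=O(\log^{6c}n)$ and $R\le\operatorname{polylog}n$. Take $s=\lceil R^2/\gamma\rceil$. Then (i) is false, and (ii) gives the claim. ∎

Part (a) also has a consequence for the vocabulary $[n]$. A decoder that is correct on $(n,n)$ is correct on $(n',n'^t)$ for $n'=\lfloor n^{1/t}\rfloor$. Hence average-hard and exact softmax decoders with fixed $L,H,d$ and precision $n^{o(1)}$ need $n^{\Omega(1)}$ thoughts on $(n,n)$.

**Corollary 5.4.** *Fix $H$ and $d$. Consider decoders of precision $O(\log V)$ that solve Count3 on $(n,V)$ with no thoughts.*

*(a) For $\log V=\lceil\sqrt n\rceil$, average-hard attention requires $L\ge n^{1/2-\varepsilon}$, for every $\varepsilon>0$ and all large $n$.*

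*(b) There is $\alpha=\alpha(d)>0$ such that, for $\log V=\lceil n^\alpha\rceil$, exact softmax requires $L=\Omega(n^\alpha/\log n)$.*

*Proof.* In both parts, $A=O(L\log n)$.

(a) Here $R=O(\sqrt n)$, so we may take $s=O(n^{(1+\varepsilon)/2})$. Inequality (i) gives $L=\Omega(\sqrt n/\log^2n)$. Inequality (ii) gives $L=\Omega(n^{(1-\varepsilon)/2}/\log^2n)$. Either suffices.

(b) Let $\alpha=1/(8c_0d)$. We may assume $L\le n^\alpha$, so (3) gives $R=O(n^{1/4})$. Apply Theorem 5.2 with $\varepsilon=1$ and a suitable $s=\Theta(\sqrt n)$. Inequality (ii) would give $L=\Omega(\sqrt n/\log^2n)$, contradicting $L\le n^\alpha$. So (i) holds, which is the claim. ∎

The next lemma shows that Corollary 5.3 is nearly tight and that it separates the two architectures. It adapts the constructions of Ewer et al. to our model and to large tokens. Both constructions use a position-wise map that reduces an integer modulo $m$.

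**Lemma 5.5.** *With $H=1$, $d=3$ and $p=O(\log V)$, Count3 on $(n,V)$ is solved by a three-layer encoder with no thoughts, and by a four-layer decoder with $n$ thoughts. Both may use either average-hard attention or exact softmax.*

The proof is in Appendix A.2.

> **Finding 2:** For the models of Corollary 5.3(a) and a large enough polynomial vocabulary, replacing one pass of a three-layer encoder takes $n^{1-\varepsilon}$ generated tokens.

### 5.2 A Similar Function That Remains Hard

Ewer et al. also define $\operatorname{Match3}'$, which asks whether $x_1+x_i+x_j\equiv0\pmod{128}$ for some $i,j$. They give a constant-size decoder program for it. It differs from Count3 in three ways: its modulus is fixed, it uses $x_1$ in place of $x_m$, and it tests existence instead of counting. Undoing only the first change restores the lower bounds.

**Corollary 5.6.** *Theorem 5.2 and Corollaries 5.3 and 5.4 also hold for the task of deciding whether $x_1+x_i+x_j\equiv0\pmod m$ for some $i,j\in[m]$.*

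*Proof.* Each prompt $X_\tau$ has equal first and last tokens, and its number of matching pairs is given by (4). The protocol uses only whether this number is zero. ∎

> **Finding 3:** Over large vocabularies, a modulus equal to the prompt length is enough to make $\operatorname{Match3}'$ hard for these decoders.

## 6 Discussion

In the setting of Corollary 5.3(a), a decoder must budget for $n^{1-\varepsilon}$ thoughts on prompts longer than $n/2$. Each thought attends to the whole prompt. Standard decoding therefore evaluates $\Omega(n^{2-\varepsilon})$ attention scores after the prompt ends, which is nearly the cost of running an encoder from scratch.

The result has three limits. First, the reduction stores several residues in each token. It says nothing under the promise $x_i<m$, or for Match3 with a fixed modulus. Second, it does not cover exact softmax followed by discontinuous maps, and it gives no useful bound when attention weights are rounded to as many bits as a token has. Third, it proves neither the time–space conjecture of Ewer et al. nor their linear depth bound at logarithmic precision.

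The most natural remaining question is whether a nearly linear chain of thought is necessary when all tokens are smaller than the prompt length.

## A Deferred Proofs

### A.1 Proof of Lemma 4.3

Put $\Lambda=2^p$, $\rho=(6L+4)p$ and $\xi=2^{-\rho}$. Recall that $\Lambda\ge2nd\ge4$. The sequences to be processed have length at most $2n+1\le1/\xi$.

**Construction.** Clip each coordinate of a query, key or value to $[-\Lambda,\Lambda]$, and round it toward zero to a multiple of $\xi$. Let $\Delta=12\rho$. Replace $e^{-y}$ by the function $\psi$ that equals its degree-$\Delta$ Taylor polynomial at $0$ for $y<2\rho$, and equals zero for $y\ge2\rho$.

Since $\Delta$ is even, Taylor's theorem gives, on $[0,2\rho)$,

$$
0\le\psi(y)-e^{-y}\le\frac{(2\rho)^{\Delta+1}}{(\Delta+1)!}\le(e/6)^{\Delta+1}\le\xi^2 .
$$

For $y\ge2\rho$ we have $e^{-y}\le\xi^2$. So $\psi\ge0$, $\psi(0)=1$, and $|\psi(y)-e^{-y}|\le\xi^2$ for all $y\ge0$.

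To obtain integers, multiply queries, keys and values by $2^\rho$ and use $\varphi(y)=\Delta!\,4^{\rho\Delta}\psi(y/4^\rho)$. The update map undoes the scaling of the values. This is a discrete decoder with $K=2$ and precision $O(\rho^2)$.

**Error.** We use the inequality

$$
\|\operatorname{softmax}(x)-\operatorname{softmax}(x')\|_1\le2\|x-x'\|_\infty .
$$

It holds because the derivative of softmax in a direction $h$, at a point with output $\pi$, has norm $\sum_i\pi_i|h_i-\langle\pi,h\rangle|\le2\|h\|_\infty$.

Run both decoders on the same sequence. Let $E_\ell$ be the largest difference between their states after layer $\ell$, so $E_0=0$. In the next layer, queries, keys and values differ by at most $E'=\Lambda E_\ell+\xi$. Scores differ by at most $2d\Lambda E'$. The corresponding exact softmax averages therefore differ by at most $(4d\Lambda^2+1)E'$.

Passing to $\psi$ changes the unnormalized weights by at most $\xi$ in total. Both denominators are at least $1$, so the average changes by at most a further $2\xi\Lambda$. The head outputs thus differ by at most $7d\Lambda^2E'$. The update map is $\Lambda$-Lipschitz, so

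$$
E_{\ell+1}+\xi\le8d\Lambda^4(E_\ell+\xi)\le\Lambda^6(E_\ell+\xi).
$$

Hence the logits differ by at most $\Lambda^{6L+1}\xi$. The same quantity bounds the total variation distance between the next-token distributions. Coupling the $n+1\le\Lambda$ steps gives total distance at most $\Lambda^{6L+2}\xi=\Lambda^{-2}\le1/16$. ∎

### A.2 Proof of Lemma 5.5

We first use average-hard attention. Every position keeps its index and token in its state. Write

$$
r_i=x_i\bmod m,\qquad w_i=(-x_i-x_m)\bmod m .
$$

The pair $(i,j)$ is counted exactly when $r_j=w_i$, and this relation is symmetric.

The query $(w^2,w,1)$ and the key $(-1,2r,-r^2)$ have score $-(w-r)^2$, so a head can select positions by equality. It can also count them. Give $\#$ the key $0$ and the value $1$. Give every other position the value $0$, and give positions to be ignored the key $(0,0,-1)$. If $c$ positions match, the output is $1/(c+1)$.

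**Encoder.**

1. A position $j$ holding a prompt integer has score $j$ and value $(j,x_j)$. All other positions have score $0$. Every position retrieves $(m,x_m)$, and position $i\le m$ computes $r_i$ and $w_i$.
2. Position $i\le m$ obtains $c_i=|\{j\le m:r_j=w_i\}|$ with a counting head.
3. Position $m+1$ uses uniform attention to obtain $\sum_ic_i/(m+1)$. It outputs $\sum_ic_i\bmod m$.

**Decoder.**

1. The same first layer gives $(m,x_m)$ to every position after $m$.
2. For $i\in[m]$, position $m+i$ retrieves $x_i$ by selecting position $i$. It emits the thought $r_i$, which occupies position $m+1+i$.
3. The position holding the thought $r_i$ computes $w_i$ and obtains $c'_i=|\{j\le i:r_j=w_i\}|$ by counting over thoughts. It stores $2c'_i-\mathbf 1[r_i=w_i]$. All other positions store $0$.
4. By symmetry, the stored numbers sum to the number of ordered matching pairs. Position $2m+1$ obtains this sum by uniform attention and outputs it modulo $m$.

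**Exact softmax.** In these runs, states are integer vectors with entries of size $V^{O(1)}$. Head outputs are rational, with denominators at most $2n+1$. Distinct arguments of a position-wise map are therefore at least $(2n+1)^{-2}$ apart.

Make each map constant on the ball of radius $(2n+1)^{-2}/3$ around each such argument. It is $V^{O(1)}$-Lipschitz on the union of these balls. A real-valued Lipschitz function extends to the whole space with the same constant, so we extend each coordinate and clip it to its original range.

Multiply the queries by $V^c$ for a large constant $c$. Every nonmaximal score now trails the maximum by at least $V^c$. Each softmax output then lies in the correct ball, and the states are reproduced exactly. Finally, give the intended next token the logit $V^c$ and all others the logit $0$. The probability of any sampling error is at most $V^{O(1)}e^{-V^c}<1/3$. ∎
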